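# A sharp threshold for error correction in spatial-median clustering of high-dimensional data

Claude

*Autonomous unpublished manuscript*

## Abstract

The SM–SSCM algorithm of Zhao, Zhuang and Feng assigns observations to spatial-median centers using the inverse of a regularized spatial sign covariance matrix of the current residuals. A mislabelled observation therefore helps to build the metric by which it is judged. We determine when the algorithm repairs such mistakes, for two-component elliptical mixtures with $p$ proportional to $n$ and without moment conditions. Let $nh$ be the effective degrees of freedom of the metric. For $h<1/2$, a squared separation of order $\log n$ suffices under Gaussian noise, and we find its sharp constant. For $h>1/2$, the sharp requirement is that the distance between the centers exceed $\sqrt{(2h-1)/(1-h)}$ times the length of the longest noise vector. The Gaussian threshold thus jumps from order $\log n$ to order $p$. In part of the intervening range, every start with $o(n/\log n)$ errors keeps almost all of them forever. A one-line change to the assignment step removes the jump.

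## 1 Introduction

Iterative clustering methods are often used to refine a rough partition, so their value depends on whether they can repair wrong labels. When variables are correlated, it is natural to learn a metric together with the centers. When tails are heavy, it is natural to learn both from spatial signs.

Zhao, Zhuang and Feng (2026) combine these ideas in SM–SSCM, which alternates between spatial medians and a metric built from the spatial sign covariance matrix (SSCM). They prove exact recovery from max–min seeds. One of their conditions is that the centers be more than $4a_n$ apart, where $a_n$ bounds the lengths of all noise vectors. Under their conditions the first assignment is already exact, so the analysis never meets a wrong label. We ask what happens when there is one. How much separation does SM–SSCM need to correct it, and is a condition involving the longest noise vector ever necessary?

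For Euclidean assignment, error contraction is well understood (Lu and Zhou, 2016; Ndaoud, 2022). For a learned Mahalanobis metric, Chen and Zhang (2021) prove it in Gaussian mixtures with $p=O(\sqrt n)$ and bounded condition number. Davis, Díaz and Wang (2021) allow any Gaussian covariance when $n$ exceeds $p$ by logarithmic factors. In higher dimensions, Huang and Gu (2025) learn covariances within a low-dimensional embedding, and Feng and Zhuang (2026) assume a sparse precision matrix. None of these results covers an unstructured metric with $p\asymp n$.

A second line of work concerns the influence of an observation on its own update. Lederman et al. (2026) show that this influence freezes Euclidean $K$-means when the noise is high and $p$ is far larger than $n$. For the projection-rule associative memory, Kanter and Sompolinsky (1987) observed that self-coupling destroys the basins of attraction at load $1/2$. Their mechanism is the noiseless, linear ancestor of the one studied here. In SM–SSCM the labels also move the medians and change the weight of every residual, and this reweighting produces a finite separation threshold beyond $1/2$.

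This paper makes four contributions.

- We expand the assignment margins uniformly over all partitions with a small fraction of errors. Each wrong label lowers its own margin by an explicit leverage.
- We obtain a sharp criterion for error correction, with a transition at $n/2$ effective degrees of freedom. Above the transition, a separation of the order of the longest noise vector is necessary. Below it, a separation smaller by a factor of order $\sqrt{p/\log n}$ suffices.
- We show that above the transition the algorithm can return its initial partition almost unchanged, even for well-separated Gaussian clusters.
- We give a corrected assignment rule for which the smaller separation suffices on both sides.

Section 2 describes the algorithms, Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$ and $\|x\|_A=(x^\top Ax)^{1/2}$. An unmarked norm is Euclidean or spectral. The symbols $x_T$ and $H_{TT}$ denote a subvector and a principal submatrix, and $1_E$ is the indicator of $E$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. For $1\le k\le n$, put
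$$\eta_k=\sqrt{(k/n)\log(en/k)}.$$
"With high probability" means with probability tending to one.

## 2 Methodology

### 2.1 The SM–SSCM iteration

Let $X_1,\dots,X_n\in\mathbb R^p$ have true labels $z\in\{\pm1\}^n$. Given current labels $y$, let $m_\pm$ minimize $\sum_{y_i=\pm1}\|X_i-m\|$, and put $\hat d=m_+-m_-$. For a ridge parameter $\lambda\ge0$, define
$$\widehat S=\frac1n\sum_{i=1}^n\frac{(X_i-m_{y_i})(X_i-m_{y_i})^\top}{\|X_i-m_{y_i}\|^2},\qquad A=(\widehat S+\lambda I)^{-1}.$$
SM–SSCM moves each observation to its nearest center in $\|\cdot\|_A$ and repeats until no label changes. Ties may be broken arbitrarily. Empty clusters, zero residuals and singular matrices do not occur on the events considered below.

Let $E(y)=\{i:y_i\ne z_i\}$. On a given sample, we call the iteration **$\varepsilon$-self-correcting** if it stops at $z$ from every start with $|E(y)|\le\varepsilon n$. This includes starts computed from the same data. We say that it **fails** if, from some start with at most one error, it never stops at the true partition.

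### 2.2 A leverage-corrected assignment

The effective degrees of freedom per observation are
$$\hat h=n^{-1}\operatorname{tr}(\widehat SA).$$
The corrected iteration lets an observation keep its label only if its own center wins by an amount proportional to $\hat h$.

> **Algorithm 1 (Corrected SM–SSCM).** Repeat until no label changes:
>
> 1. Compute $m_\pm$, $A$ and $\hat h$ from the current labels.
> 2. Keep $y_i$ if $\|X_i-m_{-y_i}\|_A^2-\|X_i-m_{y_i}\|_A^2\ge\hat h\,\|\hat d\|_A^2$, and reverse it otherwise.

Discounting self-influence is a familiar idea. It underlies the algorithm of Hartigan (1975) and the diagonal deletion of Kanter and Sompolinsky (1987) and Ndaoud (2022). Theorem 1 below identifies the size of this influence for spatial signs.

## 3 Theoretical Properties

All parameters may depend on $n$, and limits are taken as $n\to\infty$.

### 3.1 Assumptions and oracle quantities

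**Assumption 1 (Elliptical mixture).** The observations are i.i.d. with $X_i=\mu_{z_i}+R_i\Sigma^{1/2}U_i$. The variables $z_i$, $R_i>0$ and $U_i\sim\mathrm{Unif}(\mathbb S^{p-1})$ are independent, and $\Pr(z_i=\pm1)\ge c$. The matrix $\Sigma$ is positive definite and normalized by $\operatorname{tr}\Sigma=p$.

**Assumption 2 (Dimension and ridge).** We have $p/n\to\gamma\in(0,\infty)$, $\|\Sigma\|\le C$ and $\min(p\lambda,1)\le C\lambda_{\min}(\Sigma)$. Either $\gamma<1$ or $p\lambda\ge c$.

For $\lambda=0$, the condition number of $\Sigma$ is unrestricted.

**Assumption 3 (Radial scale).** The sequence $R_1/\sqrt p$ is tight, and $\Pr(R_1<\sqrt p/t)\le Ce^{-ct^2}+n^{-2}$ for all $t>0$.

No rate is imposed on the upper tail. Gaussian noise and multivariate $t_\nu$ noise satisfy Assumption 3, for every $\nu>0$. Put
$$d=\mu_+-\mu_-,\qquad \Delta=\|d\|_{\Sigma^{-1}},\qquad \rho_i=\|X_i-\mu_{z_i}\|,\qquad \rho_{\max}=\max_i\rho_i .$$

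**Assumption 4 (Minimal separation).** We have $\Delta^2\ge c\log n$ and $\max_iR_i=o_P(\sqrt p\,\Delta)$.

Even Fisher's rule with known parameters needs Assumption 4 to be exact with high probability. Indeed, it needs $n\Pr(R_1U_{11}>\Delta/2)\to0$. Restricting this event to $R_1\ge c\sqrt p$ gives the first condition. Restricting it to $\sqrt p\,U_{11}>L$, for each fixed $L$, gives the second.

Let $S_\star$ be the SSCM of the true noise vectors $X_i-\mu_{z_i}$, and let $A_\star=(S_\star+\lambda I)^{-1}$. Define
$$h=\frac1n\operatorname{tr}(S_\star A_\star),\qquad \beta_0=\frac{A_\star d}{d^\top A_\star d},\qquad \Delta_\lambda=\frac1{\|\beta_0\|_\Sigma}.$$
Thus $\Delta_\lambda$ is the standardized separation along the direction $\beta_0$. With high probability, $\Delta_\lambda\asymp\Delta$ and $h\le1-c$ (Lemma 1). The oracle margin and the sign leverage of observation $i$ are
$$M_i^0=\frac12+z_i(X_i-\mu_{z_i})^\top\beta_0,\qquad h_i=\frac{h\rho_i^2}{\rho_i^2+(1-h)\|d\|^2}.\tag{1}$$

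### 3.2 The effect of a wrong label

At labels $y$, define the margin
$$M_i(y)=z_i\Big(X_i-\frac{m_++m_-}2\Big)^{\!\top}\frac{A\hat d}{d^\top A\hat d}.$$
If $d^\top A\hat d>0$, the next label of $X_i$ is right when $M_i(y)>0$ and wrong when $M_i(y)<0$.

**Theorem 1 (Uniform margin expansion).** *Under Assumptions 1–4, there are $\varepsilon_0,C>0$ such that the following holds with high probability. Let $1\le k\le\varepsilon_0n$ and $r_k=C\{\eta_k+\rho_{\max}/(\sqrt p\,\Delta)\}$. For every $y$ whose error set $E$ has at most $k$ elements,*
$$|\hat h-h|+\Big|\frac{d^\top A\hat d}{\hat d^\top A\hat d}-1\Big|\le r_k<\frac12 .$$
*Moreover, for every $T\subset[n]$ with $|T|\le k$,*
$$\sum_{i\in T}\rho_i^{-2}\Big(\big|M_i(y)-M_i^0+h_i1_E(i)\big|-r_k\Big)_+^2\le C\eta_k^2\sum_{i\in E}\rho_i^{-2}.\tag{2}$$

A wrong label thus lowers its own margin by about $h_i$, while its effect on the other margins is of lower order. The weights $\rho_i^{-2}$ make moment conditions unnecessary.

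**Remark 1 (Role of the spatial sign).** The residual of a mislabelled point is roughly its noise vector plus $\pm d$. Normalizing this residual reduces its weight appreciably only when $\|d\|$ is at least of the order of $\rho_i$. Consequently, the observations with the longest noise vectors hold most firmly to wrong labels.

### 3.3 A sharp criterion for self-correction

Let $\Theta_n=\min_i(M_i^0-h_i)$.

**Theorem 2 (Self-correction and failure).** *Under Assumptions 1–4, for every $\theta>0$ there is $\varepsilon>0$ such that both statements below hold with high probability.*

*(a) If $\Theta_n\ge\theta$, SM–SSCM is $\varepsilon$-self-correcting and reaches $z$ within $1+\log_2(n\rho_{\max}^2/p)$ iterations.*

*(b) If $\Theta_n\le-\theta$, SM–SSCM fails.*

Up to the slack $\theta$, correcting any one error is as hard as correcting any $\varepsilon n$ errors.

### 3.4 Explicit separation thresholds

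**Theorem 3 (Transition at $h=1/2$).** *Let Assumptions 1–4 hold, and suppose $h\to h_0$ in probability. For every $\theta\in(0,1)$ there is $\varepsilon>0$ such that the following hold with high probability.*

*(a) Let $h_0>1/2$ and $\kappa=\sqrt{(2h_0-1)/(1-h_0)}$. SM–SSCM is $\varepsilon$-self-correcting if*
$$\|d\|\ge(1+\theta)\,\kappa\,\rho_{\max},$$
*and fails if $\|d\|\le(1-\theta)\kappa\rho_{\max}$.*

*(b) Let $h_0<1/2$. SM–SSCM is $\varepsilon$-self-correcting if*
$$\Delta_\lambda\ge(1+\theta)\,\frac{1-h_0}{1-2h_0}\,\rho_{\max}\sqrt{\frac{8\log n}p}.$$
*For Gaussian noise, it fails if the reverse inequality holds with $1-\theta$ in place of $1+\theta$.*

*(c) Let $h_0<1/2$. SM–SSCM is also $\varepsilon$-self-correcting if, for some $\nu>0$,*
$$\Pr(R_1>t\sqrt p)\le Ct^{-\nu}\ \text{ for all }t>0,\qquad \Delta/n^{1/\nu}\to\infty.\tag{3}$$

Part (a) is sharp for every radial law allowed by the assumptions. Its threshold is Euclidean, so no amount of Mahalanobis separation can replace it. For $t_\nu$ noise, part (c) requires no more than Fisher's rule with known parameters does.

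**Remark 2 (Choice of ridge).** The following facts are verified in Appendix A.7.

1. One always has $h\le1/(1+n\lambda)$. Hence $\liminf n\lambda>1$ keeps the algorithm below the transition. This includes the fixed ridge analyzed by Zhao, Zhuang and Feng. However, when $p\lambda\to\infty$ the oracle metric is asymptotically Euclidean.
2. If $\Sigma=I$ and $p\lambda$ has a finite limit, then $h_0>1/2$ exactly when $\lim p\lambda<\gamma-1/2$.
3. If $\lambda=0$, then $h=p/n$ and $\Delta_0^2/\Delta^2\to1-\gamma$ in probability.

In particular, for Gaussian noise and $\lambda=0$, the sharp thresholds are
$$\Delta^2=\frac{8(1-\gamma)}{(1-2\gamma)^2}\log n\quad(\gamma<\tfrac12),\qquad\quad \|d\|^2=\frac{2\gamma-1}{1-\gamma}\,p\quad(\tfrac12<\gamma<1).$$

### 3.5 Freezing and its removal

Above the transition, failure is not confined to specially chosen starts.

**Theorem 4 (Freezing).** *Let Assumptions 1–2 hold with Gaussian noise. Suppose that $h\to h_0>1/2$ in probability, $\Delta^2/\log n\to\infty$, and $\|d\|\le(1-\theta)\kappa\sqrt p$ for some $\theta>0$. Then the following hold with high probability.*

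*(a) Every labelling with at most $c\sqrt{n/\log n}$ errors is a fixed point of SM–SSCM.*

*(b) Suppose also that $\|d\|=O(p^{1/4})$, and fix a sequence $k_n=o(n/\log n)$. From every start with $k$ errors, $1\le k\le k_n$, SM–SSCM stops after at most $C\eta_kk=o(k)$ label changes in total.*

**Theorem 5 (Self-correction of Algorithm 1).** *Under Assumptions 1–4, for every $\theta>0$ there is $\varepsilon>0$ such that, with high probability, Algorithm 1 is $\varepsilon$-self-correcting whenever*
$$\Delta_\lambda\ge(1+\theta)\rho_{\max}\sqrt{8\log n/p}$$
*or (3) holds. The iteration bound of Theorem 2(a) applies.*

Theorem 5 holds on both sides of the transition. For $t_\nu$ noise with $\Sigma=I$ and $h_0>1/2$, it lowers the required separation from $\|d\|\gg\sqrt p\,n^{1/\nu}$ to $\|d\|\gg n^{1/\nu}$.

## 4 Conclusion

Whether SM–SSCM repairs wrong labels depends on the observable quantity $\hat h$. Below $1/2$, it does so at separations far smaller than the noise radius. Above $1/2$, it needs a separation proportional to the largest noise radius, unless the assignment step discounts self-influence.

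The results concern two clusters with a common scatter matrix and a nearly correct start. We have not studied initialization, banded metrics, feature exclusion or the critical window at $h=1/2$, and we report no numerical experiments.

## Appendix A. Proofs of the Main Results

All inequalities are for large $n$. Applied to a vector or matrix, $O(\cdot)$ refers to the Euclidean or spectral norm.

### A.1 Normalization and concentration

Translate so that $\mu_\pm=\pm d/2$. Write $U_i=g_i/\|g_i\|$, where the $g_i$ are standard Gaussian vectors independent of $(z,R)$. Put
$$\bar R_i=\frac{R_i}{\sqrt p},\quad \sigma_i=\frac{\rho_i}{\sqrt p},\quad s=\frac{\|d\|}{\sqrt p},\quad D_i=\frac{\sqrt p}{\|\Sigma^{1/2}g_i\|},\quad v_i=D_i\Sigma^{1/2}g_i .$$
Then $X_i=z_id/2+\sigma_iv_i$, $\|v_i\|^2=p$ and $s\le C\Delta/\sqrt n$. Let $G$ and $V$ have rows $g_i^\top$ and $v_i^\top$. With $w=1/(1+p\lambda)$, define
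$$W_0=wV^\top V+n(1-w)I=npw(S_\star+\lambda I),$$
$$B=W_0^{-1}-\frac{W_0^{-1}dd^\top W_0^{-1}}{d^\top W_0^{-1}d},\qquad H=VBV^\top,\qquad \xi=V\beta_0 .$$
The matrix $B$ inverts the compression of $W_0$ to $d^\perp$. In particular,
$$Bd=0,\quad BW_0B=B,\quad 0\preceq wH\preceq I,\quad BW_0\beta=\beta-\beta_0\ \text{ if }d^\top\beta=1.\tag{4}$$
Also $M_i^0=1/2+z_i\sigma_i\xi_i$. Let $b_1,\dots,b_4$ be the vectors with entries $1\{z_i=a\}\sigma_i^{-m}$, for $a=\pm1$ and $m=0,1$.

Call $x\in\mathbb R^n$ *flat* if $\|x_T\|\le C\sqrt n\,\eta_{|T|}$ for all nonempty $T$. The $j$th largest absolute entry of a flat vector is at most $C\sqrt{\log(en/j)}$. Thus $\|x\|_\infty\le C\sqrt{\log n}$ and $\sum_ix_i^4\le Cn$. The entrywise product of two flat vectors therefore has norm at most $C\sqrt n$.

**Lemma 1 (Good event).** *There is $\varepsilon_1>0$ such that the following hold with high probability.*

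*(G1) For all $i$, $|D_i-1|+|\sigma_i/\bar R_i-1|\le C\eta_1$, $|v_i^\top d|\le C\sqrt{\log n}\,\|d\|$ and $\sigma_i\le\Delta$. Also $\|V\Sigma^{-1/2}\|\le C\sqrt n$, and each true cluster has at least $cn$ indices with $\sigma_i\le C$.*

*(G2) We have $W_0\preceq Cn\Sigma$. For all $|J|\le\varepsilon_1n$, $x\in\mathbb R^p$ and $\tau_\pm\in\mathbb R$,*
$$w\sum_{i\notin J}(v_i^\top x-\tau_{z_i}/\sigma_i)^2+n(1-w)\|x\|^2\ge cn\|x\|_\Sigma^2 .$$

*(G3) We have $h\le1-c$. There is $\bar h\in[0,C]$ with $|w\bar h-h|\le C\eta_1$ and $\|H_{JJ}-\bar hI\|\le C\eta_{|J|}$ for $1\le|J|\le\varepsilon_1n$.*

*(G4) The vectors $(1/\sigma_i)_i$, $\Delta\xi$ and $Hb_j$ are flat, and $|b_j^\top\xi|\le C\sqrt{n\log n}/\Delta$.*

Properties (G1) and (G2) imply $\|H\|\le C$, $\beta_0^\top W_0\beta_0\asymp n/\Delta^2$ and $\Delta_\lambda\asymp\Delta$.

*Proof.* Property (G1) follows from Assumptions 1–4 and standard Gaussian bounds (Vershynin, 2018).

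By Assumption 3, with high probability the variables $1/\bar R_i$ equal their truncations at $C\sqrt{\log n}$, and these truncations are uniformly sub-Gaussian. Chebyshev's inequality gives $\sum_i\exp(c/\bar R_i^2)\le Cn$. Jensen's inequality on $T$ then shows that $(1/\sigma_i)_i$ is flat.

*Proof of (G2).* The upper bound follows from (G1) and $1-w\le\min(p\lambda,1)$. The lower bound is immediate if $p\lambda\ge c$.

Suppose $\gamma<1$ and condition on $(z,R)$. Project the columns of $G_{J^c}$ off the two vectors $(1\{z_i=a\}/\bar R_i)_{i\notin J}$. The result is a standard Gaussian matrix with at least $n-|J|-2$ rows. Its least singular value is at least $c\sqrt n$ with probability $1-e^{-cn}$. For small $\varepsilon_1$, a union bound covers all $J$. Hence $q=(\tau_{z_i}/\bar R_i)_{i\notin J}$ satisfies
$$\|G_{J^c}\Sigma^{1/2}x-q\|\ge c\sqrt n\|x\|_\Sigma .$$
Replacing $\bar R_i$ by $D_i\sigma_i$ changes the left side by at most
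$$C\eta_1\|q\|\le C\eta_1\|G_{J^c}\Sigma^{1/2}x-q\|+C\eta_1\sqrt n\|x\|_\Sigma .$$
Multiplying the $i$th coordinate by $D_i$ and using $I\succeq c\Sigma$ proves (G2).

*Proof of (G3).* Let $|T|=k\le\varepsilon_1n$. Define $B_{-T}$ and $\beta_{-T}$ as $B$ and $\beta_0$, with $W_0-wV_T^\top V_T$ in place of $W_0$. They are independent of $G_T$. By (G2),
$$\|\Sigma^{1/2}B_{-T}\Sigma^{1/2}\|\le C/n,\qquad \|\beta_{-T}\|_\Sigma\le C/\Delta .$$
The resolvent identity and (4) give
$$\begin{gathered}V_TB=(I-wH_{TT})V_TB_{-T},\qquad \beta_{-T}-\beta_0=wBV_T^\top V_T\beta_{-T},\\ \xi_T=(I-wH_{TT})V_T\beta_{-T}.\end{gathered}\tag{5}$$

Let a matrix $P\succeq0$ and a vector $e$ be independent of $G_T$. The Hanson–Wright inequality and a net of $\mathbb S^{k-1}$ show that, except with probability $C(en/k)^{-5k}$,
$$\|G_TPG_T^\top-(\operatorname{tr}P)I\|\le Cn\eta_k\|P\|,\qquad \|G_Te\|\le C\sqrt n\,\eta_k\|e\|.\tag{6}$$
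These probabilities sum to $O(n^{-3})$ over all $T$.

Put $b=\operatorname{tr}(\Sigma B)\le C$. Since $B_{-T}-B$ has rank at most $k$, we have $\operatorname{tr}(\Sigma B_{-T})=b+O(k/n)$. Thus (6) gives $Y:=V_TB_{-T}V_T^\top=bI+O(\eta_k)$. By (5),
$$H_{TT}=Y(I+wY)^{-1}=\bar hI+O(\eta_k),\qquad \bar h=b/(1+wb).$$
Now (G3) follows from $|h-w\operatorname{tr}(H)/n|\le1/n$ and $1-w\bar h=1/(1+wb)$.

*Proof of (G4).* For $|T|\le\varepsilon_1n$, the flatness bounds follow by applying (6) to the last identity in (5) and to
$$(Hb_j)_T=H_{TT}(b_j)_T+(I-wH_{TT})V_TB_{-T}V_{T^c}^\top(b_j)_{T^c}.$$
Here $B_{-T}V_{T^c}^\top(b_j)_{T^c}$ is independent of $G_T$ and has $\Sigma$-norm at most $C$. For larger $T$, use $\Delta\|\xi\|+\|Hb_j\|\le C\sqrt n$.

Finally, replacing $g_i$ by $-g_i$ reverses $\xi_i$ and leaves $b_j$ and the other entries of $\xi$ unchanged. Hoeffding's inequality for these independent signs gives, with high probability,
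$$|b_j^\top\xi|\le C\sqrt{\log n}\Big(\sum_ib_{ji}^2\xi_i^2\Big)^{1/2}\le C\sqrt{n\log n}/\Delta.\qquad\square$$

### A.2 Spatial medians under label errors

This subsection and the next are deterministic on the event of Lemma 1. The constant $\varepsilon_0$ is taken small relative to the constants of that lemma.

Fix $k$, $y$ and $T$ as in Theorem 1. Write
$$\eta=\eta_k,\qquad \ell=\sum_{i\in E}\sigma_i^{-2},\qquad \varsigma=\eta\sqrt\ell+1/\Delta .$$
Then $\ell\le Cn\eta^2$ and $|E|\le\Delta^2\ell$. Put
$$\delta_a=m_a-\mu_a,\qquad \varrho=\max_a\|\delta_a\|/\sqrt p,\qquad t_i=\|X_i-m_{y_i}\|/\sqrt p,$$
$$\alpha_i=\sigma_i/t_i,\qquad \phi_i=z_i1_E(i)/t_i,\qquad L_a=\sum_{y_i=a}1/t_i .$$

**Lemma 2 (Centers and weights).** *All $t_i$ are positive, $L_a\ge cn$, and*
$$\delta_a=\pi_ad+\delta_a^\circ,\qquad \pi_a=L_a^{-1}\sum_{y_i=a}\phi_i,\qquad \delta_a^\circ=L_a^{-1}\sum_{y_i=a}\alpha_iv_i.\tag{7}$$
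*Here $|\pi_a|\le C\eta\sqrt{\ell/n}\le C\eta^2$ and $\|\delta_a^\circ\|_{\Sigma^{-1}}\le C$. Moreover,*
$$t_i^2=(1+O(\eta_1))\big\{\sigma_i^2+(z_i1_E(i)-\pi_{y_i})^2s^2\big\},\tag{8}$$
$$|1-\alpha_i^2|\le C\,\frac{\varrho+s1_E(i)}{\sigma_i},\qquad \varrho\le\frac C{\sqrt n}\min(\sqrt k,\Delta\varsigma).\tag{9}$$

*Proof.* By (G1), uniformly in $i$ and $\tau\in\mathbb R$,
$$\|\sigma_iv_i+\tau d\|^2/p=(1+O(\eta_1))(\sigma_i^2+\tau^2s^2).\tag{10}$$
For $e\ne0$ and $\hat e=e/\|e\|$, we have $\|e-x\|^2=(\|e\|-\hat e^\top x)^2+\|x\|^2-(\hat e^\top x)^2$. Hence
$$\|e-x\|-\|e\|\ge-\hat e^\top x+\frac{\|x\|^2-(\hat e^\top x)^2}{2(\|e\|+\|x\|)}.\tag{11}$$

Sum (11) over $y_i=a$, with $e=X_i-\mu_a$ and $x=\delta_a$. The left side is nonpositive. Keep the last term only for the at least $cn$ correctly labelled indices with $\sigma_i\le C$. Since $\|V\|\le C\sqrt n$, we obtain
$$\frac{cn\|\delta_a\|^2}{\sqrt p+\|\delta_a\|}\le(C\sqrt n+k)\|\delta_a\|.$$
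Thus $\|\delta_a\|\le\sqrt p$.

Next write $\delta_a=\tau d+x$ with $x\perp d$. Sum (11) again, now with $e=X_i-\mu_a-\tau d$. By (10), $|\hat e^\top x|\le2|v_i^\top x|/\sqrt p$, also for $i\in E$. Therefore $cn\|x\|^2/\sqrt p\le C\sqrt n\|x\|$, and so $\|x\|\le C$.

Since $1/\sqrt p\le C\eta_1\sigma_i$, any decomposition $\delta_a=\tau d+O(1)$ yields (8) with $\tau$ in place of $\pi_a$. In particular, $t_i>0$ and $\alpha_i\le1+C\eta_1$. The indices retained above have $t_i\le C$, so $L_a\ge cn$.

Equation (7) is now the first-order condition for the spatial median. The bounds on $\pi_a$ and $\delta_a^\circ$ follow from Cauchy–Schwarz and (G1). The decomposition (7) then gives (8).

By (8), $s|\phi_i|\le2$, so $s|\pi_a|\le Ck/n$. Also $s|\pi_a|\le C\Delta\varsigma/\sqrt n$. Since $\varrho\le\max_as|\pi_a|+C/\sqrt n$, the second part of (9) follows. The first part follows from $|t_i-\sigma_i|\le\varrho+s1_E(i)$ and $t_i\ge\sigma_i/2$. $\square$

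### A.3 Proof of Theorem 1

Let $J$ be the union of $E$, $T$ and the indices of the $k$ smallest $\sigma_i$. Then $|J|\le3k$, and $1/\sigma_i\le C\sqrt{\log(en/k)}$ outside $J$. Put $\Lambda=\operatorname{diag}(\alpha_i)$ and $Q=1/(\Delta\eta_1)$. By (9),
$$\chi:=\max_{i\notin J}|1-\alpha_i^2|\le C\min(\eta,\varsigma/Q).\tag{12}$$
For every flat $x$, (9) also gives
$$\|(\Lambda^2-I)x\|\le C\varrho\sqrt n+Cs\sqrt{\ell\log n}\le C\Delta\varsigma.\tag{13}$$

Let $c_1,\dots,c_4$ have entries $1\{y_i=a\}t_i^{-m}$, in the same order as the $b_j$, and put $\tilde b_j=\Lambda c_j$. Their entries are at most $C(1+1/\sigma_i)$. Outside $E$, the entries of $\tilde b_j-b_j$ are at most $C\varrho\sigma_i^{-1}(1+\sigma_i^{-1})$ in absolute value. Thus
$$\|(\tilde b_j-b_j)_E\|\le C\min(\eta\sqrt n,\Delta\sqrt\ell),\qquad \|(\tilde b_j-b_j)_{E^c}\|\le C\min(\eta\sqrt n,\Delta\varsigma).\tag{14}$$

**Step 1: an exact equation for the margins.** Let $\Pi_{ij}=1\{y_i=y_j\}/(t_iL_{y_i})$. This matrix has rank two and norm at most $C$. By (7), the matrix with rows $(X_i-m_{y_i})^\top/t_i$ is
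$$\widetilde V=(I-\Pi)(\Lambda V+\phi d^\top).$$
Put
$$W=w\widetilde V^\top\widetilde V+n(1-w)I=npw(\widehat S+\lambda I).$$
For $i\notin J$, we have $(\widetilde Vx)_i=\alpha_i(v_i^\top x-\delta_{z_i}^\top x/\sigma_i)$. Hence (G2) and (12) give $W\succeq cn\Sigma$.

Up to a perturbation of rank $3k+2$, the matrix $\widetilde V$ is $V$ with its rows multiplied by $1+O(\eta)$. The quantities $n\hat h$ and $nh$ are the sums of $t^2/(t^2+np\lambda)$ over the singular values $t$ of $\widetilde V$ and $V$. Interlacing therefore gives $|\hat h-h|\le C\eta$.

Lemma 2 implies, for every $x$,
$$|\delta_a^\top x|\le C\eta^2|d^\top x|+C\|x\|_\Sigma.\tag{15}$$
In particular, $\hat d^\top\beta_0\ge1/2$. The vector $\hat\beta=A\hat d/(\hat d^\top A\hat d)$ minimizes $x^\top Wx$ subject to $\hat d^\top x=1$. Since $\|\phi\|\le C\sqrt\ell$,
$$\hat\beta^\top W\hat\beta\le4\beta_0^\top W\beta_0\le C(n/\Delta^2+\ell).$$
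Thus $\|\hat\beta\|_\Sigma\le C(1/\Delta+\sqrt{\ell/n})$, and (15) gives $d^\top\hat\beta=1+O(\eta+1/\Delta)$. Flatness of $(1/\sigma_i)_i$ implies $\max_i\sigma_i\ge c$. The first assertion of the theorem follows.

Set $\beta=\hat\beta/(d^\top\hat\beta)$ and $\psi=V\beta$. By (15),
$$M_i(y)=\tfrac12+z_i\sigma_i\psi_i+O(\eta+1/\Delta).\tag{16}$$
Also $W\beta=\zeta\hat d$, where $0<\zeta\le C(n/\Delta^2+\ell)$.

Let $q_i=y_i/L_{y_i}$ and $N=(I-\Pi)^\top(I-\Pi)-I$. By (7), $\hat d-V^\top\Lambda q$ is a multiple of $d$. Multiply $W\beta=\zeta\hat d$ by $VB$ and use (4). This gives
$$\omega:=\psi-\xi=-wHf-Hu,\tag{17}$$
where
$$f=(\Lambda^2-I)\psi+\Lambda\phi,\qquad u=u(\psi),\qquad u(x)=w\Lambda N(\Lambda x+\phi)-\zeta\Lambda q .$$

The matrix $N$ is a combination of the matrices $c_jc_l^\top/n$ with bounded coefficients. Furthermore, $|c_l^\top\phi|\le C\eta\sqrt{n\ell}$, and $\zeta\le C\sqrt n(Q+\varsigma)$ because $\Delta^2\ge c\log n$. Therefore
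$$u(x)=\sum_{j=1}^4\vartheta_j(x)\tilde b_j,\qquad |\vartheta_j(x)|\le\frac Cn\max_l|\tilde b_l^\top x|+\frac{C(Q+\varsigma)}{\sqrt n}.\tag{18}$$

**Step 2: bounding $f$.** For $x$ supported on $J$, (4) and (G3) give
$$\|wHx\|^2\le x^\top wHx\le(h+C\eta)\|x\|^2 .$$
Since $|1-\alpha_i^2|\le1$ for all $i$, it follows that
$$\|wH(\Lambda^2-I)\|\le\sqrt{h+C\eta}+\chi\le1-c .$$
By (13), $\|(\Lambda^2-I)\xi\|\le C\varsigma$. Hence (17) yields
$$\|\omega\|+\|f\|\le C(\sqrt\ell+\varsigma+\|u\|),\qquad \|f_{J^c}\|\le C(\varsigma+\chi\|u\|).\tag{19}$$

**Step 3: bounding $u$.** Split $\psi=\psi'+\psi''$, where $\psi'=\xi-wHf$ and $\psi''=-Hu$. By (G4) and (14),
$$|\tilde b_j^\top\xi|\le|b_j^\top\xi|+C\Delta\sqrt\ell\,\|\xi_E\|+C\Delta\varsigma\|\xi\|\le C\sqrt n(Q+\varsigma).$$
By (G4), (14) and (19),
$$|\tilde b_j^\top Hf|\le\big(C\|\tilde b_j-b_j\|+\|(Hb_j)_J\|\big)\|f\|+C\sqrt n\|f_{J^c}\|\le C\sqrt n(\varsigma+\eta\|u\|).$$
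Thus (18) gives $\|u(\psi')\|\le C(Q+\varsigma+\eta\|u\|)$.

Let $x=-BV^\top u$. Then $d^\top x=0$, $Vx=\psi''$ and $x^\top W_0x=-u^\top\psi''$. Since $u=u(\psi')+w\Lambda N\Lambda\psi''$,
$$\begin{aligned}x^\top Wx&=x^\top W_0x+w\,\psi''^\top(\Lambda^2-I+\Lambda N\Lambda)\psi''\\&=-u(\psi')^\top\psi''+w\,\psi''^\top(\Lambda^2-I)\psi''\\&\le\|u(\psi')\|\,\|\psi''\|+C\eta_1\|\psi''\|^2 .\end{aligned}$$
The last line uses only $\alpha_i^2\le1+C\eta_1$. On the other hand, $x^\top Wx\ge cn\|x\|_\Sigma^2\ge c\|\psi''\|^2$. Consequently $\|\psi''\|+\|u\|\le C\|u(\psi')\|$.

Absorb the term $\eta\|u\|$, and return to (18), (19) and (12). Writing $\vartheta_j=\vartheta_j(\psi)$, we obtain
$$\|u\|\le C(Q+\varsigma),\qquad |\vartheta_j|\le C(Q+\varsigma)/\sqrt n,\qquad \|f_{J^c}\|\le C\varsigma.\tag{20}$$

**Step 4: solving on $J$.** We first show that
$$(Hu)_J=-x+O(\varsigma)\quad\text{for some $x$ with }\|x\|_\infty\le C/\Delta.\tag{21}$$
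Split $\vartheta_j=\vartheta_j'+\vartheta_j''$, with $|\vartheta_j'|\le C/(\Delta\sqrt{\log n})$ and $|\vartheta_j''|\le C\varsigma/\sqrt n$. Extending subvectors by zero, there are four contributions.

- The vector $\vartheta_j''H\tilde b_j$ is $O(\varsigma)$.
- The vector $\vartheta_j'Hb_j$ has maximum norm at most $C/\Delta$, by (G4).
- The vector $\vartheta_j'H(\tilde b_j-b_j)_{E^c}$ is $O(\varsigma)$, by (14).
- The vector $e=\vartheta_j'(\tilde b_j-b_j)_E$ has $\|e\|_\infty\le C/\Delta$, and hence $\|e\|\le C\sqrt\ell$. By (G3), $(He)_J=\bar he+O(\eta\sqrt\ell)$.

This proves (21). Since $\Delta x$ is flat, (13) gives $(\Lambda^2-I)x=O(\varsigma)$.

Put $\tilde\omega=\omega_J-x$. Restrict (17) to $J$, and use (20), (21) and $wH_{JJ}=hI+O(\eta)$. With $\Lambda$ and $\phi$ restricted to $J$, the result is
$$\{I+h(\Lambda^2-I)\}\tilde\omega=-h\Lambda\phi+O(\varsigma+\eta\|\tilde\omega\|).$$
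The diagonal entries on the left are at least $1-h\ge c$. Hence $\|\tilde\omega\|\le C(\sqrt\ell+\varsigma)$, and the remainder is $O(\varsigma)$.

For $i\in E$, (8) gives $\alpha_i^2=(1+O(\eta))\sigma_i^2/(\sigma_i^2+s^2)$. Therefore
$$\frac{h\alpha_i\phi_i}{1-h+h\alpha_i^2}=\frac{z_i}{\sigma_i}\cdot\frac{h\alpha_i^2}{1-h+h\alpha_i^2}=\frac{z_i}{\sigma_i}\{h_i+O(\eta)\}.$$
We conclude that, for $i\in J$,
$$\psi_i=\xi_i-\frac{z_ih_i1_E(i)}{\sigma_i}+x_i'+x_i'',\qquad \|x'\|_\infty\le C/\Delta,\quad \|x''\|\le C\eta\sqrt\ell .$$
Substitution in (16) proves (2). $\square$

### A.4 Distribution of the oracle margins

Define $Z_i=-z_i\Delta_\lambda\xi_i/(1-h)$, so that
$$M_i^0=\tfrac12-(1-h)\sigma_iZ_i/\Delta_\lambda.\tag{22}$$
Let $i_*$ be the first index maximizing $R_i$. By (G1), $\rho_{i_*}=(1+o_P(1))\rho_{\max}$.

**Lemma 3 (Extreme margins).**

*(a) Both $\max_iZ_i$ and $\max_i|Z_i|$ equal $(1+o_P(1))\sqrt{2\log n}$.*

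*(b) With high probability, at most $n^{1/4}$ indices satisfy $\sigma_iZ_i\ge0.995\max_j\sigma_jZ_j$.*

*(c) We have $M_{i_*}^0=1/2+o_P(1)$.*

*(d) Under (3), $\max_i|M_i^0-1/2|=o_P(1)$.*

*Proof.* Condition on $(z,R)$ and apply (5) to a pair $T=\{i,j\}$. The entries of $G_T\Sigma^{1/2}\beta_{-T}/\|\beta_{-T}\|_\Sigma$ are independent standard normal variables.

The bounds on $D_i$ and $\|V\Sigma^{-1/2}\|$, property (G2) with $\tau_\pm=0$, and property (G3) involve only $G$. They fail with probability $O(n^{-3})$. Outside an event of that probability, (5) gives
$$\|\beta_0-\beta_{-T}\|_\Sigma\le C\eta_1\|\beta_{-T}\|_\Sigma ,$$
and $(Z_i,Z_j)$ is within $C\eta_1\sqrt{\log n}$ of a standard normal pair.

A shift of this size changes the normal tail $\bar\Phi(x)$ by a factor $1+o(1)$ for $0\le x\le3\sqrt{\log n}$. Beyond that range, the shifted and unshifted tails are $O(n^{-3})$. Thus, uniformly in $x,x'\ge0$,
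$$\begin{aligned}\Pr(\pm Z_i>x\mid z,R)&=(1+o(1))\bar\Phi(x)+O(n^{-3}),\\ \Pr(Z_i>x,\,Z_j>x'\mid z,R)&=(1+o(1))\bar\Phi(x)\bar\Phi(x')+O(n^{-3}).\end{aligned}\tag{23}$$
The first and second moment methods prove (a).

For (b), let $F(t)=\mathbb E\,\bar\Phi(t/\bar R_1)$, and choose $t_*>0$ with $nF(t_*)=\log n$. By (23) and the second moment method, $\max_i\bar R_iZ_i>t_*$ with high probability. The normal hazard rate at $x\ge0$ is at most $x+1$. Separating the cases $x\le4\sqrt{\log n}$ and $x>4\sqrt{\log n}$ gives
$$\bar\Phi(0.99x)\le n^{1/5}\bar\Phi(x)+n^{-2}.$$
The expected number of indices with $\bar R_iZ_i>0.99t_*$ is therefore $O(n^{1/5}\log n)$. Markov's inequality and (G1) prove (b).

For (c), (23) gives $Z_{i_*}=O_P(1)$. Apply (22) and Assumption 4.

For (d), (3) and (23) give
$$\Pr\big(\max_i\bar R_i|Z_i|>Ln^{1/\nu}\big)\le CL^{-\nu}+o(1)$$
for every $L>0$. Apply (22). $\square$

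### A.5 Proofs of Theorems 2, 3 and 5

*Proof of Theorem 2(a).* We use the contraction scheme of Lu and Zhou (2016), with the weighted loss $\ell(T)=\sum_{i\in T}\sigma_i^{-2}$. Choose $k=\lfloor\varepsilon'n\rfloor$, with $\varepsilon'$ so small that $r_k\le\theta/2$ and the factor $C\eta_k^2$ in (2) is at most $\theta^2/8$.

Suppose $|E|\le k$, and let $E'$ be the next error set. Every $i\in E'$ has $M_i(y)\le0$, whereas $M_i^0-h_i1_E(i)\ge\theta$. Hence (2) gives
$$\ell(T)\le\ell(E)/2\qquad\text{for all }T\subset E'\text{ with }|T|\le k.\tag{24}$$

By tightness, there is $L\ge1$ such that, with high probability, at most $k/2$ of the $\sigma_i$ exceed $L$. Every set of size $k$ then has loss at least $k/(2L^2)$. By (G4), we can choose $\varepsilon$ so that every set of size at most $\varepsilon n$ has loss less than $k/(2L^2)$.

Whenever $\ell(E)<k/(2L^2)$, we have $|E|<k$, and (24) rules out a subset of $E'$ of size $k$. So (24) applies to $E'$ itself. By induction, the loss after $t$ iterations is at most $2^{-t}n$. A nonempty set has loss at least $p/\rho_{\max}^2$, which proves the claim. $\square$

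*Proof of Theorem 2(b).* Suppose first that $\min_jM_j^0<-0.001$. Theorem 1 with $E=\varnothing$ and $k=1$ shows that the true partition is not a fixed point, so the algorithm fails.

Otherwise, let $\mathcal B=\{j:M_j^0\le0.001\}$. Since $0.499/0.501>0.995$, Lemma 3(b) gives $|\mathcal B|\le n^{1/4}$. By (G4), every $j\in\mathcal B$ has $\sigma_j\ge c\Delta/\sqrt{\log n}$.

We claim that some $i$ satisfies
$$M_i^0-h_i\le-\theta/4,\qquad \sigma_i\ge c_\theta\max_j\sigma_j/\sqrt{\log n}.$$
Take an index $i$ attaining $\Theta_n$. If $M_i^0\le1/2-\theta/2$, the second inequality follows from (G4) and (G1). If not, then $h_i\ge1/2+\theta/2$. In that case $h_{i_*}\ge1/2+\theta/2-o_P(1)$, and Lemma 3(c) shows that $i_*$ has both properties.

Now consider any $y$ with $i\in E\subset\mathcal B\cup\{i\}$. Apply (2) with $k=\lfloor n^{1/4}\rfloor+1$ and singleton sets $T$. Uniformly in $j$ and $y$,
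$$|M_j(y)-M_j^0+h_j1_E(j)|\le r_k+C_\theta\,\eta_k\sqrt{k\log n}=o_P(1).$$
Thus $i$ stays wrong, and every index outside $\mathcal B\cup\{i\}$ stays right. From the start $E=\{i\}$, the true partition is never reached. $\square$

*Proof of Theorem 3.* By Theorem 2, it suffices in each case to show that $\Theta_n$ is bounded away from zero with the appropriate sign.

(a) By (1), $h_i>1/2$ exactly when $(2h-1)\rho_i^2>(1-h)\|d\|^2$. If $\|d\|\ge(1+\theta)\kappa\rho_{\max}$, then $\max_ih_i\le1/2-c_\theta$. In addition, (G4) gives
$$\max_i|M_i^0-\tfrac12|\le Cs\sqrt{\log n}/\Delta\le C\eta_1 .$$
If $\|d\|\le(1-\theta)\kappa\rho_{\max}$, then $h_{i_*}\ge1/2+c_\theta$, and Lemma 3(c) applies.

(b) By (22), Lemma 3(a) and $h_i\le h$,
$$\Theta_n\ge\frac12-h-(1+o_P(1))\frac{(1-h)\rho_{\max}\sqrt{2\log n}}{\sqrt p\,\Delta_\lambda}.$$
This proves sufficiency. For Gaussian noise, $\sigma_i=1+o_P(1)$ uniformly. Under the reverse inequality, $s\le C\eta_1$, so $h_i=h+o_P(1)$ uniformly. The displayed bound is then an equality up to an additive $o_P(1)$, which proves failure.

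(c) Lemma 3(d) gives $\Theta_n\ge1/2-h_0-o_P(1)$. $\square$

*Proof of Theorem 5.* Under either hypothesis, (22), Lemma 3 and $h\le1-c$ give $\min_iM_i^0\ge h/2+\theta'$ for some constant $\theta'>0$.

The difference of squared distances in Algorithm 1 equals $2y_iz_iM_i(y)\,d^\top A\hat d$. By Theorem 1, the label is therefore kept exactly when $y_iz_iM_i(y)$ is at least a threshold $h/2+O(r_k)$.

A correct label can become wrong only if $M_i(y)\le h/2+Cr_k$. A wrong label can stay wrong only if $M_i(y)\le-h/2+Cr_k$, whereas $M_i^0-h_i\ge\theta'-h/2$. In both cases,
$$|M_i(y)-M_i^0+h_i1_E(i)|\ge\theta'-Cr_k .$$
For small $\varepsilon'$ this gives (24), and the proof of Theorem 2(a) applies. $\square$

### A.6 Proof of Theorem 4

With high probability, $\sigma_i=1+O(\eta_1)$ and $M_i^0=1/2+o(1)$ uniformly in $i$, and $\min_ih_i\ge1/2+c$. Thus label $i$ can change only if $|M_i(y)-M_i^0+h_i1_E(i)|\ge c$.

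Let $|E|\le k=o(n)$. By (2), every set of at most $k$ changed labels has size at most $C\eta_k^2k<k$. Hence
$$\text{one iteration changes at most }C\eta_k^2k\text{ labels.}\tag{25}$$
For $k\le c\sqrt{n/\log n}$, this number is less than one. Part (a) follows.

For (b), we need a uniform approximation to all margins. Use Appendix A.3 with $k=2k_n$. Since $s^2\le C\eta_1$, (8) gives $t_i=1+O(\eta_1)$ and $\alpha_i=1+O(\eta_1)$ for every $i$. With $\phi^0=(z-y)/2$, Step 1 yields
$$\|f-\phi^0\|\le C\eta_1(\|\psi\|+\sqrt{k_n})\le C\eta_1(\sqrt n/\Delta+\sqrt{k_n})=o(1).$$
By (20), $\vartheta_j=o(1/\sqrt{\log n})$. Each $\tilde b_j$ equals $(\mathbf 1\pm y)/2+O(\sqrt{\log n})$. Therefore
$$u=\tau_0\mathbf 1+\tau_1z-2\tau_1\phi^0+o(1),\qquad \tau_0,\tau_1=o(1/\sqrt{\log n}).$$
The vectors $H\mathbf 1$ and $Hz$ are flat, and $\|\xi\|_\infty=o(1)$. Equation (17) thus gives $\psi=-(w-2\tau_1)H\phi^0+o(1)$ in maximum norm. Also $w\ge c$, because $1/2<h\le Cw$.

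Let $K_{ij}=wz_iz_jH_{ij}$ and $e=1_E$. By (16), $M_i(y)$ is a positive multiple of
$$\tfrac12-(Ke)_i+o(1),\tag{26}$$
uniformly over $i$ and $|E|\le2k_n$.

We now use a quadratic energy, as is standard for threshold networks (Goles-Chacc, Fogelman-Soulié and Pellegrin, 1985). Put $\mathcal E(e)=e^\top(K-hI)e$. Let the start have $k\le k_n$ errors, and suppose at most $k$ changes have occurred so far. Then $|E|\le2k$. By (25), the next increment $x\in\{0,\pm1\}^n$ of $e$ has at most $2k$ nonzero entries.

By (26), $\{(K-hI)e\}_i\ge1/2-o(1)$ when $x_i=1$, and $\{(K-hI)e\}_i\le1/2-h+o(1)$ when $x_i=-1$. Together with (G3), this gives
$$\mathcal E(e+x)-\mathcal E(e)=2x^\top(K-hI)e+x^\top(K-hI)x\ge c\|x\|^2 .$$
Property (G3) also gives $|\mathcal E|\le C\eta_kk$ on error sets of size at most $4k$. Summing over iterations, the total number of changes, including this step, is at most $C\eta_kk<k$. The induction therefore continues for all time. Only finitely many changes occur, so the algorithm stops. $\square$

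### A.7 Verification of Remark 2

1. The matrix $S_\star$ has trace one and rank at most $n$. Concavity of $t/(t+\lambda)$ gives $h\le1/(1+n\lambda)$. By (G1), $\|S_\star\|\le C/p$. Hence $\|\lambda A_\star-I\|\to0$ when $p\lambda\to\infty$.

2. For $\Sigma=I$, the identity $\operatorname{tr}(BW_0)=p-1$ reads $w\operatorname{tr}H+n(1-w)b=p-1$, with $b$ as in Lemma 1. Since $wb=h/(1-h)+o_P(1)$,
$$\gamma=h+p\lambda\,\frac h{1-h}+o_P(1).$$
The function $h+p\lambda h/(1-h)$ is strictly increasing and equals $1/2+p\lambda$ at $h=1/2$.

3. For $\lambda=0$, clearly $h=p/n$. Replacing each $D_i$ by one changes $\Delta_0$ by a factor $1+O(\eta_1)$. Rotate so that $\Sigma^{-1/2}d$ lies on the first axis. Then $\Delta\Sigma^{1/2}\beta_0=(1,-\hat b^\top)^\top$, where $\hat b$ is the least-squares coefficient of the first column of $G$ on the others. Its squared norm is distributed as a ratio $\chi^2_{p-1}/\chi^2_{n-p+2}$ of independent variables. Hence $\Delta^2/\Delta_0^2\to1/(1-\gamma)$ in probability. $\square$

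## References

Chen, X. and Zhang, A. Y. (2021). Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.

Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

Feng, L. and Zhuang, D. (2026). Semiparametric elliptical mixture clustering for high-dimensional data. arXiv:2605.08995.

Goles-Chacc, E., Fogelman-Soulié, F. and Pellegrin, D. (1985). Decreasing energy functions as a tool for studying threshold networks. *Discrete Applied Mathematics* 12, 261–277.

Hartigan, J. A. (1975). *Clustering Algorithms*. Wiley.

Huang, C. and Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates. arXiv:2502.02580.

Kanter, I. and Sompolinsky, H. (1987). Associative recall of memory without errors. *Physical Review A* 35, 380–392.

Lederman, R. R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A. and Bendory, T. (2026). The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

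Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics* 50, 2096–2126.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhao, P., Zhuang, D. and Feng, L. (2026). Sparse $K$-spatial-median clustering for high-dimensional data. arXiv:2605.00598.
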